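# Near-Optimal Lower Bounds for Learning Nash Equilibria in Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play can be exponentially slow in potential games. We ask how fast *any* learning rule can be when mixed equilibria count as solutions. For exact potential games with $N$ players and two actions each, we prove that every uncoupled dynamic that observes pure actions needs $\Omega(2^{N/4}/N)$ rounds, in the worst case, to reach a $2^{-N}$-approximate Nash equilibrium. At this accuracy we determine two randomized complexities up to factors polynomial in $N$: two-party communication is $2^{N/4}$, and the number of payoff queries in identical payoff games is $2^{N/2}$. The previous lower bound for both was $2^{\Omega(\sqrt N)}$, and closing the communication gap was an open question of Babichenko and Rubinstein. For two-player identical payoff games with at least $\epsilon^{-6}$ actions, we prove that every randomized method based on exact payoff vectors needs $\Omega(1/(\epsilon\log(1/\epsilon)))$ queries to find an $\epsilon$-approximate equilibrium. Best-response dynamics is therefore optimal in that model up to a logarithm. Both results hide a long improvement path in a game with no equilibrium away from the end of the path.

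## 1 Introduction

In fictitious play, introduced by Brown [9], each player repeatedly best-responds to the empirical behavior of the others. Monderer and Shapley [17] proved that it approaches the set of Nash equilibria (NE) in identical payoff games, and hence in potential games. Panageas, Patris, Skoulakis and Cevher [18] showed that this can take super-exponential time in the number of actions. Their game has two features: a long spiral of improving moves, and no sufficiently accurate equilibrium, pure or mixed, away from the end of the spiral. It has since been adapted to regret matching [4] and to follow the regularized leader [3].

These bounds concern particular rules. The spiral is visible, so a rule that inspects the payoffs can jump to its end. To defeat every rule, the path must be hidden among many useless profiles, and those profiles tend to create new mixed equilibria. This difficulty shows in the strongest general bounds that we know of.

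**Informal Theorem** [6, 7]. *In exact potential games with $N$ players and two actions each, finding a pure NE requires $2^{\Omega(N)}$ bits of communication. Finding a possibly mixed NE requires $2^{\Omega(\sqrt N)}$ bits.*

Babichenko and Rubinstein [7, Open Question 1] ask to close the gap between $2^{\Omega(\sqrt N)}$ and $2^{O(N)}$. More broadly:

> *Q: How long does the best possible learning rule take to reach a possibly mixed NE of a potential game?*

**Our contributions.** We close that gap and identify the constant in the exponent. Payoffs in the following statements lie in $[0,1]$.

**Theorem 1.1** (Main result, formally Theorem 3.1 and Corollary 3.2). *Consider finding a possibly mixed $2^{-N}$-approximate NE of an exact potential game with $N$ players and two actions each. Up to factors polynomial in $N$, the randomized communication complexity between two halves of the players is $2^{N/4}$, and the randomized payoff query complexity for identical payoffs is $2^{N/2}$. Every uncoupled dynamic that observes pure actions needs $\Omega(2^{N/4}/N)$ rounds on some such game with a unique NE.*

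With two players, best-response dynamics finds an $\epsilon$-approximate NE in $O(1/\epsilon)$ steps. We show that payoff-vector methods cannot substantially accelerate it.

**Theorem 1.2** (formally Theorem 4.1). *In two-player identical payoff games with $n\ge\epsilon^{-6}$ actions, every randomized algorithm needs $\Omega(1/(\epsilon\log(1/\epsilon)))$ exact payoff-vector queries in the worst case to find an $\epsilon$-approximate NE.*

**Remark 1.3.** Exponentially small error is necessary in Theorem 1.1, since at most $N/\epsilon$ successive moves can each gain $\epsilon$. Theorem 1.2 separates potential games from zero-sum games, where $\epsilon^{-2/3}\,\mathrm{polylog}(n/\epsilon)$ such queries suffice [15].

**Related work.** Hart and Mansour [12] develop the link between uncoupled dynamics and communication. The closest work is [7], which also proves a $2^{\Omega(N)}$ query bound with 30 actions per player and a polynomial communication bound for two players. Its binary-action construction represents each coordinate by a large team of players, which causes the square root in the exponent. Anagnostides et al. [3] use induced paths in the hypercube to slow down fictitious play. Payoff-vector lower bounds for zero-sum games appear in [16, 19].

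We use several earlier ideas. Reports of local information, enforced by private penalties and kept in rotating registers, and Gray code embeddings come from [6, 7]. Steeply growing imitation penalties appear in [7]. Surrounding a hidden path by a backward flow is the method of [13, 14]. Our communication lemma combines Zhang's clocked walks [20], Aaronson's adversary method [1] and the lifting argument of Anshu, Ben-David and Kundu [5]. Chains that reveal one link per query are standard in optimization, as in [10]. The upper bounds use Aldous's random start [2]. Our main new ingredients are the two equilibrium lemmas, Lemmas 3.5 and 4.3.

**Technical overview.** We add only two players, called flags, to a hypercube that contains a hidden path. When both flags are on, leaving the path is heavily penalized and moving forward is rewarded. When both are off, the other players are led back to the start of the path. We show that the flags cannot mix in equilibrium, so the end of the path is the only NE. The constant overhead in players gives the sharp exponents.

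With two players the difficulty is the accuracy. On a path of $L$ steps, each gaining $1/L$, probability about $1/L$ on the previous action can block the next move at a cost of only about $1/L^2$. We prevent this with a miscoordination penalty that grows geometrically and then linearly, so that blocking a move costs about as much as the move gains.

## 2 Preliminaries

### 2.1 Notation and Definitions

A game with payoffs $u_i$ is an *exact potential game* if some function $\Phi$ satisfies
$$u_i(a_i',a_{-i})-u_i(a)=\Phi(a_i',a_{-i})-\Phi(a)$$
for every unilateral deviation. It is an *identical payoff game* if all $u_i$ coincide.

At a mixed profile, the *regret* of an action is the player's best expected payoff minus the expected payoff of that action. An action is *supported* if it has positive probability.

**Definition 2.1.** A profile is an *$\epsilon$-NE* if each player's expected regret is at most $\epsilon$. It is an *$\epsilon$-well-supported NE* ($\epsilon$-WSNE) if every supported action has regret at most $\epsilon$.

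In an exact potential game both notions depend only on $\Phi$.

**Observation 2.2.** *Let there be $N$ players with payoffs in $[0,1]$, and let $0<\epsilon\le1$. Every $\epsilon^2/(8N)$-NE becomes an $\epsilon$-WSNE after each player moves probability at most $\epsilon/(4N)$.*

*Proof.* Each player moves the mass on actions of regret above $\epsilon/2$ to a best response. That mass is at most $\epsilon/(4N)$. Every expected payoff changes by at most $\epsilon/4$, so every regret changes by at most $\epsilon/2$. ∎

### 2.2 Learning Dynamics

All procedures may be randomized and must succeed with probability at least $2/3$ on every game in the class. Costs are worst case, and input payoffs lie in $[0,1]$.

- **Uncoupled dynamics.** In each round every player chooses an action and keeps a candidate mixed strategy. Both depend only on her own payoff function, her random coins and the past pure profiles. The dynamic *reaches* an $\epsilon$-NE once the candidates form one. Fictitious play is an example, with the empirical strategies as candidates.
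- **Communication.** Alice knows the payoffs of the first $N/2$ players and Bob knows the rest. They share random coins, and each outputs the strategies of their own players.
- **Payoff queries.** A query is a pure profile, and the answer is its payoff.
- **Payoff-vector queries.** A query is a mixed profile, and the answer is the exact expected payoff of every action of every player. Gradient ascent, multiplicative weights and regret matching use this feedback. For a common payoff matrix $A$, the query $(x,y)$ returns $(Ay,A^\top x)$.

## 3 Main Result

Section 3.1 builds a potential whose only equilibrium is the end of a given path. Section 3.2 hides the path, and Section 3.3 proves the following statements.

**Theorem 3.1.** *There is a constant $c>0$ such that the following holds for all large even $N$ and $0<\epsilon\le c/N$. Consider finding an $\epsilon$-WSNE of an $N$-player game with two actions per player.*

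*(a) For exact potential games, the communication complexity is*
$$\Omega\Big(\min\Big\{\frac1{N\epsilon},\,2^{N/4}\Big\}\Big)\quad\text{and}\quad O\Big(\Big(N+\log\frac1\epsilon\Big)\min\Big\{\frac N\epsilon,\,2^{N/4}\Big\}\Big).$$

*(b) For identical payoff games, the payoff query complexity is*
$$\Omega\Big(\min\Big\{\frac1{N\epsilon},\,\frac{2^{N/2}}{N^3}\Big\}\Big)\quad\text{and}\quad O\Big(N\min\Big\{\frac1\epsilon,\,2^{N/2}\Big\}\Big).$$

*(c) For identical payoff games and $\epsilon\le2^{-N/6}$, at least $2^{N/7}$ payoff-vector queries are needed.*

*All three lower bounds also hold for finding an $\epsilon^2/(8N)$-NE.*

**Corollary 3.2.** *Suppose an uncoupled dynamic reaches a $2^{-N}$-NE within $T$ rounds, with probability at least $2/3$, in every $N$-player two-action exact potential game that has a unique NE. Then $T=\Omega(2^{N/4}/N)$.*

### 3.1 Construction and Analysis of the Potential $\Phi$

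**Definition 3.3.** A *height function* is a map $h:\{0,1\}^M\to\{0,\dots,H\}$ with $h(0)=0$ such that switching off the first nonzero coordinate of any $x\ne0$ strictly lowers $h$.

An *ascending snake* is a sequence $p_0=0,p_1,\dots,p_L$, with $L\geq1$, along which $h$ strictly increases, and in which $p_i$ and $p_j$ are adjacent in the cube if and only if $|i-j|=1$.

**Definition 3.4.** Let $P,T_A,T_B\subseteq\{0,1\}^M$ be sets whose intersection is an ascending snake. Put $K=10^{12}$ and
$$b(0)=1,\qquad b(x)=\frac{H-h(x)}{100H}\quad(x\ne0).$$
The game has $M$ *state players*, who choose $x$, and two *flags*, who choose $f_A,f_B\in\{0,1\}$. Its potential is
$$
\begin{aligned}
\Phi={}&b(x)+f_A\Big(b(x)-\frac12\Big)-\frac{f_B}{10}+f_Af_B\big(4-3b(x)\big)\\
&-K\Big(f_Af_B\mathbf 1[x\notin P]+f_A\mathbf 1[x\notin T_A]+f_B\mathbf 1[x\notin T_B]\Big).
\end{aligned}\tag{1}
$$

The next lemma is proved in Appendix A.

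**Lemma 3.5** (Unique equilibrium). *The only $\frac1{2000H}$-WSNE of a game with potential (1) is the pure profile $(p_L,1,1)$.*

**Normalization.** Our payoffs will be $\Phi$, possibly with one penalty term removed. They lie in a common interval of length $4K$, which we map affinely onto $[1/4,1/2]$. Lemma 3.5 then applies at accuracy
$$\epsilon_0=\frac1{32000KH}.\tag{2}$$
To obtain exactly $N$ players we add dummies. Each dummy adds $1/(4N)$ to every payoff by playing $0$. Dummies do not affect the other players' regrets, and the NE remains unique.

### 3.2 Hiding the Path

**The source problem.** Fix integers $m,d\ge2$. Consider the graph with vertex set $V=\{0,\dots,m\}\times\{0,1\}^d$ in which $(k-1,a_0\dots a_{d-1})$ is joined to $(k,a_1\dots a_d)$. The closed neighborhood $\mathcal N(v)$ of a vertex has at most five elements. A string $\omega\in\{0,1\}^m$, extended by $\omega_j=0$ for $j\le0$, defines the path
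$$v_k(\omega)=(k,\ \omega_{k-d+1}\dots\omega_k),\qquad 0\le k\le m.$$
Let $z(\omega)\in\{0,1\}^V$ be its indicator.

In the problem $\mathrm{End}(m,d)$, Alice holds $X\in\mathbb Z_4^V$ and Bob holds $Y\in\mathbb Z_4^V$. They are promised that the bits $\mathbf 1[X_v+Y_v\in\{2,3\}]$ form $z(\omega)$ for some $\omega$, and they must find $\omega_m$. This way of splitting a bit is the gadget of [11]. Appendix C proves the following bound.

**Lemma 3.6.** *$\mathrm{End}(m,d)$ has randomized communication complexity $\Omega(\min\{m,2^d\})$.*

**Walks in the cube.** We turn $\omega$ into a sequence of single bit flips. Let $\tau_0,\dots,\tau_m\in\{0,1\}^\lambda$ be *tags*, all of the same positive Hamming weight. A state consists of:

- a *clock* of $c_0=\lceil\log_2(2m+1)\rceil$ bits, storing an integer in reflected Gray code;
- a *memory* of $D=d+2+3\lambda$ bits, made of $d+2$ *cells* indexed modulo $d+2$ and three $\lambda$-bit *registers* indexed modulo $3$.

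The *walk* starts at the zero state. Stage $0$ writes $\tau_0$ in register $0$. Stage $k=1,\dots,m$ does the following.

1. If $\omega_k=1$, switch on cell $k$.
2. Write $\tau_k$ in register $k$.
3. Advance the clock to $2k-1$.
4. Erase register $k-1$.
5. If $\omega_{k-d}=1$, switch off cell $k-d$.
6. Advance the clock to $2k$.

Registers are written and erased one bit at a time, from left to right. The final state shows $\omega_m$ in cell $m$. The next observation follows from the order of the six steps.

**Observation 3.7.** *(i) The states of stage $k\ge1$ are determined by $v_{k-1},v_k,\tau_{k-1},\tau_k$, and all of them show $\omega_{k-d+1},\dots,\omega_{k-1}$ in the corresponding cells.*

*(ii) At clock values $2k-2$ and $2k-1$, only registers $k-1$ and $k$ can be nonempty. If register $j\in\{k-1,k\}$ is nonempty, then cells $j-d+1,\dots,j$ show the label of $v_j$. Thus the clock and the cells determine the vertex to which each nonempty register refers.*

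For a state with clock value $t$ and memory $u$ of Hamming weight $|u|$, define
$$h=(2D+1)t+(-1)^t|u|.\tag{3}$$
List the clock bits first, starting with the most significant. Switching off the leading one of a reflected Gray code lowers $t$, and hence $h$. When $t=0$, switching off a memory bit lowers $h$. So (3) is a height function with $H=O(mD)$. It strictly increases along the walk, because memory bits are switched on at even clock values and off at odd ones.

We choose the tags in two ways, one for queries and one for communication.

**Proposition 3.8** (Public tags). *There are tags of length $\lambda=2\lceil\log_2(8c_0+1)\rceil$, independent of $\omega$, for which every walk is an ascending snake.*

*Proof.* The tag $\tau_j$ is completely present only at the clock values $2j-2,\dots,2j+1$. Call $j$ *visible* at these values. Join two distinct indices if they are visible at clock values with adjacent codes. At most two indices are visible at any value, so this graph has degree at most $8c_0$. Color it properly with $8c_0+1$ colors. Let $\tau_j$ be the binary color of $j$ followed by its complement.

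Consider two states of the walk that are adjacent in the cube. If their clocks agree, they lie on a monotone chain of memories, so they are consecutive.

Otherwise their memories agree and their clock codes are adjacent. The later state has positive clock value, so it holds a complete tag $\tau_j$. The same register of the earlier state has full weight, so it also holds a complete tag. By the coloring, that tag has the same index $j$.

While $\tau_j$ is complete, the walk changes only register $j-1$, cell $j-d$, cell $j+1$ and register $j+1$ in the memory, and it flips each of these bits at most once. Hence no memory flip separates our two states. Any two clock advances are separated by a memory flip, so the states are consecutive. ∎

For communication take $\lambda=4^5$. Alice's tag $\tau_k$ is the unit vector that encodes $X|_{\mathcal N(v_k)}$, and Bob's is the unit vector that encodes $Y|_{\mathcal N(v_k)}$. Their walks $\alpha_0,\alpha_1,\dots$ and $\beta_0,\beta_1,\dots$ have the same length. Interleave them into the *staircase*
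$$(\alpha_0,\beta_0),\ (\alpha_1,\beta_0),\ (\alpha_1,\beta_1),\ (\alpha_2,\beta_1),\ \dots$$
This is the alternating pattern of the spiral in [18].

Let $P$ be the union of the staircases of all inputs that satisfy the promise. Let $T_A$ consist of the pairs whose first component lies on the walk of *some* string, with tags computed from Alice's actual input $X$. Define $T_B$ in the same way from $Y$ and the second component. Thus $P$ is public, Alice knows $T_A$, and Bob knows $T_B$.

**Proposition 3.9** (Private tags). *The staircase is an ascending snake for the height function $h(\alpha)+h(\beta)$, and it equals $P\cap T_A\cap T_B$.*

*Proof.* With Alice's coordinates listed first, the sum is a height function, and it increases along the staircase. In particular neither walk repeats a state. Two adjacent pairs share a component, and each $\alpha_t$ or $\beta_t$ occurs in at most two pairs, which are consecutive. So the staircase is an ascending snake. It lies in all three sets by definition.

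Conversely, let $(\alpha,\beta)\in T_A\cap T_B$ lie on the staircase of an input $(X',Y')$ with string $\omega'$. By Observation 3.7(ii), $X'=X$ on $\mathcal N(v)$ whenever a nonempty register of $\alpha$ refers to $v$. The same holds for $Y'$, $Y$ and $\beta$. This settles stage $0$, since $v_0$ is common to all paths.

Suppose the pair belongs to stage $k\ge1$. Then both components hold a tag of one common vertex $v$: take $v_{k-1}(\omega')$ until both have completed step 2, and $v_k(\omega')$ afterwards. Hence $z(\omega')=z(\omega)$ on $\mathcal N(v)$. This neighborhood contains both $v_{k-1}(\omega')$ and $v_k(\omega')$, so both lie on the true path.

Stage $k$ of the true staircase therefore contains a pair with the same clocks, cells and set of nonempty registers as $(\alpha,\beta)$. We have already seen that the contents of those registers agree. ∎

**Exact expected payoffs.** One real number could encode a whole game, so against payoff-vector queries we add a little Gaussian noise. Write $\mathsf P_U$ for the orthogonal projection onto a subspace $U$. The following lemma is also proved in Appendix C.

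**Lemma 3.10.** *Let $\xi_1,\dots,\xi_B$ be independent random variables with finite ranges. Let $S_0$ be a fixed vector and let $S_k$ be a vector determined by $\xi_1,\dots,\xi_k$. Let $G$ be an independent standard Gaussian vector, and let $\nu>0$.*

*An algorithm adaptively chooses subspaces $U_1\subseteq\dots\subseteq U_T$ from a family $\mathcal F$, where $T<B$, and observes the projection of $\sum_{k=0}^BS_k+\nu G$ onto each. Suppose that for all $U\in\mathcal F$ and $1\le t\le T$,*
$$\mathbb E\Big[\big\|\mathsf P_U\textstyle\sum_{k>t}S_k\big\|^2\ \Big|\ \xi_1,\dots,\xi_{t-1}\Big]\le\theta.$$
*Then the algorithm guesses any fixed unbiased bit of $\xi_B$ with probability at most $\frac12+\frac{\sqrt{T\theta}}{2\nu}$.*

### 3.3 Lower Bounds and Proof of Theorem 3.1

Each reduction below reads only the likelier action of the player who controls cell $m$. By Observation 2.2, each therefore applies to $\epsilon^2/(8N)$-NE as well.

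*Lower bound in (a).* Take $m=2^d$ and the sets of Proposition 3.9. Alice's players control the first component and $f_A$. They receive (1) without the $T_B$ term. Bob's players control the second component and $f_B$. They receive (1) without the $T_A$ term. Each party knows its players' payoffs. Each omitted term depends only on the actions of the other side, so $\Phi$ is an exact potential.

There are $4d+O(1)$ players, and $\epsilon_0=\Theta(1/(d2^d))$. Choose the largest $d$ for which there are at most $N$ players and $\epsilon\le\epsilon_0$. Then
$$2^d=\Omega\big(\min\{1/(N\epsilon),\,2^{N/4}\}\big).$$
By Lemma 3.5, an $\epsilon$-WSNE shows $\omega_m$ to Alice. Lemma 3.6 gives the bound.

*Lower bound in (b).* Take $m=2^d$ and the walk of Proposition 3.8. Let $P$ be this walk, let $T_A$ and $T_B$ be the whole cube, and give every player the payoff $\Phi$.

A query can be answered once we know whether its state lies on the walk. The clock of the state identifies a stage $k$. By Observation 3.7(i), its cells leave two candidates for $v_{k-1}$ and two for $v_k$. Alice and Bob can evaluate $z(\omega)$ at these four vertices with $O(1)$ bits. So Lemma 3.6 forces $\Omega(2^d)$ queries.

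There are $2d+6\log_2d+O(1)$ players, and again $\epsilon_0=\Theta(1/(d2^d))$. Choose $d$ as in (a).

*Proof of (c).* Use the game of (b) with $m=Bd$, where $B=\lceil2^{N/7}\rceil$ and $d$ is as large as $N$ players allow. Then $d=6N/7-O(\log N)$ and $H=B\,N^{O(1)}$. Dummies have a public effect, so we ignore them.

Draw $\omega$ uniformly and split it into blocks $\xi_1,\dots,\xi_B$ of $d$ bits. The payoff table is a public vector $S_0$ plus $\sum_{k\geq1}S_k$. Here $S_k$ removes the penalty at the profiles $(x,1,1)$ whose state is entered during a stage of block $k$. After normalization its entries are at most $1$.

Add noise with $\nu=\epsilon_0/(4N)$. With probability at least $0.99$, no payoff moves by more than $\epsilon_0/4$. Since $\epsilon\le\epsilon_0/2$, an $\epsilon$-WSNE of the noisy game is then an $\epsilon_0$-WSNE of the original game, and it shows $\omega_m$.

Now $T<B$ queries reveal a projection onto a subspace $U$ of dimension at most $2NT$. Condition on $\xi_1,\dots,\xi_{t-1}$. A given state can be entered in at most two stages. For a stage in a block after $t$, entering it prescribes $d-1$ bits that are still uniform, by Observation 3.7(i). So each profile lies in the support of $\sum_{k>t}S_k$ with probability at most $4\cdot2^{-d}$.

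That support has at most $H+1$ elements, and $\sum_x\|\mathsf P_Ue_x\|^2=\dim U$ for the coordinate vectors $e_x$. By Cauchy–Schwarz we may take
$$\theta=(H+1)\cdot4\cdot2^{-d}\cdot2NT.$$
Then $T\theta/\nu^2\le N^{O(1)}B^52^{-d}=o(1)$. Lemma 3.10 bounds the probability of finding $\omega_m$ by $1/2+o(1)$, whereas a correct algorithm achieves $0.99\cdot2/3$.

*Upper bounds.* In (a), write $a$ and $a'$ for joint actions of Alice's and Bob's players. Each party can compute potential differences along its own joint moves, by changing one player at a time. The potential has range at most $N$. Let $F(a')=\max_a\Phi(a,a')$.

Alice announces a joint best response. If Bob can raise $\Phi$ by more than $\epsilon$, he does so and they repeat. Otherwise the current pure profile is an $\epsilon$-WSNE. Each repetition costs $O(N)$ bits and raises $F$ by more than $\epsilon$, so there are at most $N/\epsilon$ repetitions.

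For the other term, the parties first sample $\lceil2^{N/4}\rceil$ values of $a'$. For each they estimate
$$F(a')-\Phi(0,0)=\big[F(a')-\Phi(0,a')\big]+\big[\Phi(0,a')-\Phi(0,0)\big]$$
to within $\epsilon/2$. Alice knows the first bracket and Bob the second, so this takes $O(\log(N/\epsilon))$ bits. They start from the best estimate. After one repetition $F$ exceeds all sampled values. By symmetry, the expected number of $a'$ with that property is at most $2^{N/2}/2^{N/4}$. Markov's inequality gives $O(2^{N/4})$ repetitions with probability at least $2/3$.

In (b), make unilateral moves that gain more than $\epsilon$, at $N$ queries per move. There are at most $1/\epsilon$ moves. Starting from the best of $2^{N/2}$ random profiles gives $O(2^{N/2})$ moves, by the same argument. ∎

*Proof of Corollary 3.2.* Use the games of (a) with $N=4d+O(1)$, assigning dummies to either party. For large $N$ we have $2^{-N}\le\epsilon_0^2/(8N)$ and $\epsilon_0<1/(4N)$. So rounding a $2^{-N}$-NE to its likeliest pure profile gives the unique NE.

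Alice and Bob simulate the dynamic. In every round they exchange the actions and the rounded candidates, and test whether the rounded profile is a NE. This solves $\mathrm{End}(2^d,d)$ with $O(NT)$ bits, and Lemma 3.6 applies. ∎

## 4 Two-Player Games

**Theorem 4.1.** *For all sufficiently small $\epsilon>0$ and all $n\ge\epsilon^{-6}$, finding an $\epsilon$-NE of an $n\times n$ identical payoff game requires $\Omega(1/(\epsilon\log(1/\epsilon)))$ payoff-vector queries. This holds for randomized algorithms, even if the queries may be arbitrary real vectors. Conversely, $O(1/\epsilon)$ queries suffice.*

### 4.1 Construction and Analysis of the Payoff Matrix $A$

Let $L$ be a large integer, and put
$$\gamma=10^4,\qquad a=2\gamma L,\qquad r=\lceil\log_{31/30}a\rceil,$$
$$\sigma_t=\min\{(31/30)^t,\ a/r\},\qquad \psi(k)=\sum_{0\le t<|k|}\sigma_t.$$
Since $\sigma_t=a/r$ for $t\ge r$,
$$a\big(|k|/r-1\big)\le\psi(k)\le a|k|/r.\tag{4}$$

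**Definition 4.2.** The rows of $A$ are *path rows* $0,\dots,L$, a *safe row* $s$, and any number of *decoys*. The columns are *path columns* $0,\dots,L$ and any number of decoys. Path column $j$ has level $\ell(j)=j$, and each decoy column has some level in $\{1,\dots,L\}$. Set
$$A_{ij}=\max\{a+5(i+j)-\psi(i-j),\ -100a\}$$
for a path row $i$ and a path column $j$. Set $A_{sj}=-\gamma\ell(j)$ for every column $j$. All other entries equal $-100a$.

The entries lie in $[-100a,2a]$. By (4), the maximum is attained by its first term when $|i-j|\le100r$, and by its second term when $|i-j|\ge103r$. Thus the path occupies a band of logarithmic width. Appendix B proves the following lemma.

**Lemma 4.3** (Concentration at the end). *For large $L$, in every $10^{-3}$-NE of the identical payoff game $A$, the row player puts probability at least $0.9$ on path rows $i\ge L-86r$.*

### 4.2 Lower Bound for Games with Matrix $A$

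*Proof of Theorem 4.1.* Best-response dynamics gives the upper bound.

For the lower bound put $L=\lfloor10^{-10}/\epsilon\rfloor$, $R=103r$, $B=\lfloor L/R\rfloor$ and $W=2L^5$. Split the top $BR$ levels into consecutive blocks $1,\dots,B$ of $R$ levels each. The remaining levels form block $0$, which contains level $0$ and is public.

For each $k\ge1$, create $W$ copies of the rows and columns of block $k$. An independent uniform $\xi_k\in\{1,\dots,W\}$ selects the copy that belongs to the path. The other copies are decoys of the same levels. There are at most $\epsilon^{-6}$ actions. Further decoys with public entries pad the matrix to size $n$, and we can ignore them.

Add Gaussian noise with $\nu=1/\log L$ to the unpadded matrix. With probability at least $0.99$, no entry moves by more than $10^{-3}/4$. Map $[-101a,3a]$ affinely onto $[0,1]$. Since $104a\epsilon\le10^{-3}/2$, an $\epsilon$-NE of the resulting game is then a $10^{-3}$-NE of $A$. By Lemma 4.3 it identifies $\xi_B$.

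Write $A=S_0+\sum_{k\geq1}S_k$, where $S_0$ treats every copy as a decoy, and $S_k$ corrects the path entries whose larger block index is $k$. The matrix $S=\sum_{k>t}S_k$ is supported on the selected rows and columns of blocks $t,t+1,\dots,B$. It has at most $2R$ nonzero entries in each row and column, each of size at most $102a$. Hence $\|S\|_{\rm op}\le204aR$.

Let the query vectors span spaces $\mathcal X$ and $\mathcal Y$ of dimension at most $T<B$. The answers are equivalent to the projection of the noisy matrix onto $U=\mathcal X\otimes\mathbb R^n+\mathbb R^n\otimes\mathcal Y$. We have
$$\|\mathsf P_US\|_F^2\le\|\mathsf P_{\mathcal X}S\|_F^2+\|S\mathsf P_{\mathcal Y}\|_F^2\le\|S\|_{\rm op}^2\Big(\sum_i\|\mathsf P_{\mathcal X}e_i\|^2+\sum_j\|\mathsf P_{\mathcal Y}e_j\|^2\Big),$$
where the sums run over those selected rows and columns. Given $\xi_1,\dots,\xi_{t-1}$, each row or column of these blocks is selected with probability $1/W$. So Lemma 3.10 applies with $\theta=2T(204aR)^2/W$, and
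$$T\theta/\nu^2=O(L^4\log^2L/W)=o(1).$$
Fewer than $B$ queries therefore find the parity of $\xi_B$ with probability at most $1/2+o(1)$. Finally, $B=\Omega(1/(\epsilon\log(1/\epsilon)))$. ∎

## 5 Conclusion

Allowing mixed equilibria does not make two-action potential games subexponentially learnable at exponentially small error. In large two-player identical payoff games, payoff-vector methods can improve on the $O(1/\epsilon)$ bound of best-response dynamics by at most a logarithm.

Three gaps remain. Our exponent $N/4$ is sharp for two parties, but we do not determine the exponent when every player is a separate party. For two-action games our dependence on $\epsilon$ is sharp for well-supported equilibria, but loses a square root for ordinary approximate equilibria. We have also not optimized the exponent in Theorem 3.1(c) or the dimension in Theorem 4.1.

## A Proof of Lemma 3.5

Put $\eta=1/(2000H)$ and fix an $\eta$-WSNE. One exists, since $\Phi$ has a maximizer. Let $\alpha=\Pr[f_A=1]$, $\beta=\Pr[f_B=1]$ and $\bar b=\mathbb E\,b(x)$. Let $\pi_P,\pi_A,\pi_B$ be the probabilities that $x$ lies outside $P,T_A,T_B$. The gains of the flags from playing $1$ rather than $0$ are
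$$
\begin{aligned}
\Delta_A&=\bar b-\tfrac12+\beta(4-3\bar b)-K(\beta\pi_P+\pi_A),\\
\Delta_B&=-\tfrac1{10}+\alpha(4-3\bar b)-K(\alpha\pi_P+\pi_B).
\end{aligned}
$$
Up to a constant, the state players face the payoff $\kappa b(x)-\mathrm{pen}(x)$, where
$$\kappa=1+\alpha-3\alpha\beta\in[-1,2],$$
$$\mathrm{pen}(x)=K\big(\alpha\beta\mathbf 1[x\notin P]+\alpha\mathbf 1[x\notin T_A]+\beta\mathbf 1[x\notin T_B]\big).$$
Whenever $h$ drops, $b$ rises by at least $1/(100H)=20\eta$. We also use the implication
$$x=0\text{ surely}\ \Longrightarrow\ \alpha=\beta=1.\tag{5}$$
Indeed, in that situation $\Delta_A\ge1/2$, so $\alpha=1$, and then $\Delta_B=9/10$.

**Case 1: $\alpha=0$.** Then $\Delta_B\le-1/10$, so $\beta=0$ and the state players face $b$. If the first $i-1$ of them play $0$, then player $i$ prefers $0$ by at least $20\eta$, because $h$ is a height function. By induction $x=0$ surely, contradicting (5).

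**Case 2: $\alpha>0$ and $\beta\le1/100$.** Let $\pi_0=\Pr[x=0]$, so that $\bar b\le\pi_0+0.01$. From $\Delta_A\ge-\eta$ we get
$$K(\beta\pi_P+\pi_A)\le\pi_0-0.44.$$
If $\beta>0$, then $\Delta_B\ge-\eta$ gives $K\pi_B\le4$. In either event $K\beta\pi_B\le0.04$. Hence
$$0\le\mathbb E\,\mathrm{pen}\le\pi_0-0.4.$$
Here $\kappa\ge1$. For any state player $i$, action $0$ earns at least
$$\frac{\kappa\pi_0-\mathbb E\,\mathrm{pen}}{\Pr[x_i=0]}\ge0.4,$$
while action $1$ earns at most $0.02$. So $x=0$ surely, again contradicting (5).

**Case 3: $\alpha>0$ and $\beta>1/100$.** Now $\Delta_B\ge-\eta$ gives $\alpha\ge1/50$. Thus $\mathrm{pen}\ge K/5000$ off the snake, and $\mathrm{pen}=0$ on it. The inequalities $\Delta_A,\Delta_B\ge-\eta$ also give $\mathbb E\,\mathrm{pen}\le9$.

Each state player therefore has a supported action with conditional expected penalty at most $9$. Since $\kappa b$ has range at most $2$, each of her supported actions has conditional expected penalty at most $12$. Hence
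$$\Pr[x\text{ is off the snake}\mid x_i=e]\le\delta:=60000/K\tag{6}$$
for every supported action $e$ of every state player $i$.

*At most two state players mix.* Suppose three do. Fix those three at their likelier actions, breaking ties arbitrarily, and draw the other coordinates at random. Call the result $y$. By (6), $y$ and its three neighbors in these coordinates are each off the snake with probability at most $4\delta$. Since $16\delta<1$, some vertex of the snake has three neighbors on it, which is impossible.

*The state is off the snake with probability at most $\delta^2$.* If at most one state player mixes, (6) puts the whole support on the snake. If two mix, the support is a square. By (6), its likeliest corner and the two adjacent corners lie on the snake, so they are $p_k$ and $p_{k\pm1}$ for some $k$. The fourth corner is off the snake. By (6) again, each of the two less likely actions has probability at most $\delta$.

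*The coefficient $\kappa$ is bounded away from zero.* Since $2K\delta^2<0.01$, we have
$$\Delta_A\ge\beta-0.51,\qquad\Delta_B\ge\alpha-0.11.$$
If $\kappa\le0.1$, then $\alpha(3\beta-1)\ge0.9$, so $\alpha\ge0.45$ and $\beta\ge0.63$. Both gains then exceed $\eta$, and $\alpha=\beta=1$. Thus either $\alpha=\beta=1$ and $\kappa=-1$, or $\kappa>0.1$. In both cases $\kappa b$ is monotone along the snake, with every step larger than $\eta$ in absolute value.

*No state player mixes.* A lone mixing player would mix between consecutive vertices, whose payoffs differ by more than $\eta$. If two players mix, one of $p_{k\pm1}$ pays less than $p_k$ by more than $\eta$. Consider the player whose less likely action leads there. That action loses more than $\eta$ against the other player's likelier action, and at least $K/5000-2$ against the remaining one. So it cannot be supported.

Therefore $x$ is a single vertex of the snake, and no neighbor on the snake is better. If $\kappa>0.1$ this vertex is $p_0=0$, and (5) gives the contradiction $\kappa=-1$. Hence $\alpha=\beta=1$ and $x=p_L$. ∎

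## B Proof of Lemma 4.3

Write $u=Ay$ and $w=A^\top x$. Starting from a $10^{-3}$-NE, let each player move the mass on actions of regret above $a/4$ to a best response. This mass is at most $0.004/a$. Every payoff changes by at most $0.408$, and every regret by at most $0.816$. We obtain a profile $(x,y)$ in which

- each player has expected regret at most $1$, and
- every supported action has regret at most $a/2$.

Put $p=x_s$ and $q=1-p$. It suffices to show that $p\le4/a$ and that every other supported row is a path row $i\ge L-86r$.

### B.1 Localization

First note that
$$p>1/2\quad\text{and}\quad y_0\ge1-48/\gamma\quad\text{cannot both hold.}\tag{7}$$
Otherwise $u_0\ge a-101a\cdot48/\gamma\ge a/2$ while $u_s\le0$, and the row player's expected regret exceeds $1$.

If $p=1$, every column other than $0$ has regret at least $\gamma$, contradicting (7). So $q>0$.

Since $u_s\ge-a/2$, every supported row earns at least $-a$. In particular no decoy row is supported. Against a path row $i$, decoys and path columns at distance at least $13r$ pay at most $-10a$, and no entry exceeds $2a$. Hence, for every supported path row $i$,
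$$y\big(\{\text{path columns }j:\ |i-j|<13r\}\big)\ge3/4.\tag{8}$$
Any two supported path rows are therefore within $26r$ of each other. Fix one of them, $i_0$.

Call a path column *near* if $|j-i_0|\le60r$. Call all other columns, including decoys, *remote*. For every supported path row $i$, (4) gives
$$A_{i,i_0}\ge-25a,\qquad A_{ij}\le-31a\quad\text{for remote }j.\tag{9}$$
A supported path row and a near column are within $86r$ of each other. So their entry equals $a+5(i+j)-\psi(i-j)$, and this formula remains valid after either index is shifted by one.

### B.2 Shifting the Strategies

Define
$$g(k)=\tfrac12\big(\psi(k+1)-\psi(k-1)\big),\qquad c(k)=\psi(k+1)+\psi(k-1)-2\psi(k).$$
The function $g$ is odd and nondecreasing. The definition of $\sigma_t$ gives
$$0\le c(k)\le2+|g(k)|/30,\qquad\psi(k)\le|k|\,|g(k)|.\tag{10}$$
For $e=\pm1$ we have $\psi(k+e)-\psi(k)=e\,g(k)+c(k)/2$.

Let $\mathcal I$ be a set of supported path rows and $\mathcal J$ a set of supported near columns. In the rest of this appendix, sums over $i$ and $j$ run over these sets. A shift $e=\pm1$ of an index is *feasible* if it stays in $\{0,\dots,L\}$. For feasible shifts define $\phi_i^e$ and $\chi_j^e$ by
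$$
\begin{aligned}
u_{i+e}-u_i&=\phi_i^e-\sum_jy_j\big[\psi(i+e-j)-\psi(i-j)\big],\\
w_{j+e}-w_j&=\chi_j^e-\sum_ix_i\big[\psi(j+e-i)-\psi(j-i)\big].
\end{aligned}
$$
Thus $\phi$ and $\chi$ collect all effects of a shift except the penalty between $\mathcal I$ and $\mathcal J$. Put
$$Z=\sum_ix_i\max_e|\phi_i^e|+\sum_jy_j\max_e|\chi_j^e|,\qquad\Gamma=\sum_{i,j}x_iy_j|g(i-j)|.$$

**Proposition B.1.** *We have $\Gamma\le15+4Z$. If one shift $e$ is feasible for all of $\mathcal I$ and $\mathcal J$, then*
$$\sum_ix_i\phi_i^e+\sum_jy_j\chi_j^e\le5+Z/9.\tag{11}$$

*Proof.* Let
$$F_i=\sum_jy_jg(i-j),\qquad G_j=\sum_ix_ig(j-i),\qquad C=\sum_{i,j}x_iy_jc(i-j).$$
Each player gains at most $1$ by deviating. So any feasible shifts $e_i$ and $e_j'$ satisfy
$$\sum_ix_i(\phi_i^{e_i}-e_iF_i)+\sum_jy_j(\chi_j^{e'_j}-e_j'G_j)\le2+C.\tag{12}$$
Choose the shifts so that $-e_iF_i=|F_i|$ and $-e'_jG_j=|G_j|$. This is feasible, because $F$ and $G$ are nonpositive at index $0$ and nonnegative at index $L$. We get
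$$Q:=\sum_ix_i|F_i|+\sum_jy_j|G_j|\le2+C+Z.$$

We claim that $\Gamma\le3Q$. This is trivial if either set is empty. Otherwise, by homogeneity, we may assume for this claim that $x$ and $y$ have total mass one on the two sets. Draw $I,I'\sim x$ and $J,J'\sim y$ independently. Since $g$ is monotone, $g(I-J)-g(I'-J)$ is either zero or has the sign of $I-I'$. Therefore
$$\mathbb E|g(I-J)-g(I'-J)|=\mathbb E|F_I-F_{I'}|\le2\,\mathbb E|F_I|.$$
The same argument applies to columns. Hence
$$\mathbb E|g(I-J)|\le|\mathbb E\,g(I-J)|+\mathbb E|g(I-J)-g(I'-J')|\le3\,\mathbb E|F_I|+2\,\mathbb E|G_J|,$$
which proves the claim.

By (10), $C\le2+\Gamma/30\le2+(2+C+Z)/10$. Thus $C\le3+Z/9$ and $\Gamma\le15+4Z$. Finally, $\sum_ix_iF_i+\sum_jy_jG_j=0$ because $g$ is odd. So (12) with a common shift gives (11). ∎

### B.3 The Two Cases

**Case 1: $p>1/2$.** We derive a contradiction by shifting backward. Let $\mathcal I$ consist of all supported path rows except $0$, and $\mathcal J$ of all supported near columns except $0$.

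For a column $j\in\mathcal J$,
$$\chi_j^e=(5q-\gamma p)e-x_0\big[\psi(j+e)-\psi(j)\big].$$
With $\beta_j=\gamma p+x_0\sigma_{j-1}$, this gives $\chi_j^{-1}\ge\beta_j-5$ and $|\chi_j^e|\le2\beta_j+5$.

For a row $i\in\mathcal I$, the quantity $\phi_i^e$ has the following contributions.

- The linear terms of the near columns contribute at most $5$ in absolute value. Decoys contribute nothing.
- If column $0$ is near, its penalty gives a backward gain $y_0\sigma_{i-1}$ and a forward loss at most twice as large.
- For a path column $j<i_0-60r$, the entry $A_{ij}$ is locally the maximum of a constant and a decreasing affine function of $i$. Its backward gain is nonnegative, and its forward loss lies between zero and that gain.
- A path column $j>i_0+60r$ has regret at least $6aq$, by (9) and because its level exceeds $i_0$. The total mass $\mu$ of these columns is thus at most $1/(6aq)$. Since $5+a/r\le a$, they contribute at most $a\mu$ in absolute value.

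Let $\alpha_i\ge0$ be the total backward gain from the second and third items. Then
$$\phi_i^{-1}\ge\alpha_i-5-a\mu,\qquad|\phi_i^e|\le2\alpha_i+5+a\mu.$$
Put $\Sigma=\sum_ix_i\alpha_i+\sum_jy_j\beta_j$. Since $qa\mu\le1$, inequality (11) with $e=-1$ gives
$$\Sigma-11\le5+(2\Sigma+11)/9,$$
so $\Sigma\le23$. As $\beta_j\ge\gamma/2$, we obtain $y(\mathcal J)\le46/\gamma$.

By (8) the near columns have mass at least $3/4$. So column $0$ is near and $y_0>1/4$. By (8) again, every supported path row satisfies $i<13r$, and hence $A_{i0}\ge-12a$.

By (9), column $0$ now beats each remote column against every supported path row. It also beats it by at least $\gamma$ against $s$. Remote columns therefore have regret at least $\gamma/2$ and total mass at most $2/\gamma$. Thus $y_0\ge1-48/\gamma$, contradicting (7).

**Case 2: $p\le1/2$.** By (9), a remote column has regret at least $6aq-\gamma Lp>a/2$, so none is supported. Let $\mathcal I$ consist of all supported path rows and $\mathcal J$ of all supported columns. Then
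$$\phi_i^e=5e,\qquad\chi_j^e=(5q-\gamma p)e,$$
so $Z\le10+\gamma$. By Proposition B.1 and (10), for large $L$,
$$\sum_{i,j}x_iy_j\psi(i-j)\le86r\,\Gamma=O(\log L)\le a/4.$$
Hence $\sum_ix_iu_i\ge qa-a/4\ge a/4$, and some row earns at least $a/4$. Since $u_s\le0$, it follows that $p\le4/a$.

Now $\gamma p\le2/L$ and $Z\le10$. If the forward shift were feasible for all of $\mathcal I$ and $\mathcal J$, then (11) would give $10q-\gamma p\le5+10/9$, which is false for large $L$. So path row $L$ or path column $L$ is supported. Every supported path row is then at least $L-86r$. ∎

## C Omitted Proofs of Section 3.2

### C.1 Proof of Lemma 3.6

We follow the information-cost method of [5] and give the argument in full. For distributions $\mathcal P,\mathcal Q$ let $\rho(\mathcal P,\mathcal Q)=\|\sqrt{\mathcal P}-\sqrt{\mathcal Q}\|_2$. This metric dominates total variation distance. Its square is jointly convex and is at most the Kullback–Leibler divergence. We also use the cut-and-paste identity [8]: the transcript laws of a private-coin protocol satisfy
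$$\rho\big(\Pi(x,y),\Pi(x',y')\big)=\rho\big(\Pi(x,y'),\Pi(x',y)\big).$$

For any $z\in\{0,1\}^V$, let $\mu_z$ draw the pairs $(X_v,Y_v)$ independently and uniformly subject to $\mathbf 1[X_v+Y_v\in\{2,3\}]=z_v$. Fix the coins of a correct protocol so that it succeeds with probability at least $2/3$ when $\omega$ is uniform and $(X,Y)\sim\mu_{z(\omega)}$. We may assume that its transcript $\Pi$ includes the answer and has at most $C$ bits on every input, including inputs that violate the promise. Let $\Pi_z$ be the law of $\Pi$ under $\mu_z$.

**Information weights.** For each $v$, let $Z_v$ reveal an independent fair coin together with $X_v$ or $Y_v$, according to that coin. Order $V$ and define, under $\mu_z$,
$$q_z(v)=I(X_v;\Pi\mid X_{<v},Y,Z_{-v})+I(Y_v;\Pi\mid Y_{<v},X,Z_{-v}).$$
Conditioning also on $Z_v$ halves each term. By the chain rule,
$$\sum_vq_z(v)=2I(X;\Pi\mid Y,Z)+2I(Y;\Pi\mid X,Z)\le4C.\tag{13}$$

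**Switching on a set of vertices.** Suppose $z$ vanishes on $E\subseteq V$, and let $\bar E=V\setminus E$. We claim that
$$\rho^2(\Pi_z,\Pi_{z+\mathbf 1_E})\le8\sum_{v\in E}q_z(v).\tag{14}$$
Let $I_X=I(X_E;\Pi\mid Y_E,Z_{\bar E})$ and $I_Y=I(Y_E;\Pi\mid X_E,Z_{\bar E})$. Expand both by the chain rule. In the term for $v$, further conditioning on variables of other vertices cannot lower the information, because they are independent of $(X_v,Y_v)$. Hence $I_X+I_Y\le\sum_{v\in E}q_z(v)$.

Given $Z_{\bar E}$, the vectors $X_{\bar E}$ and $Y_{\bar E}$ are independent. They act as private coins of a protocol with inputs $(X_E,Y_E)$.

Independently for each $v\in E$, draw $x_v^0$ uniformly, and let $(y_v^0,s_v)$ be $(-x_v^0,1)$ or $(1-x_v^0,-1)$ with equal probability. Put $x^1=x^0+s$ and $y^1=y^0+s$. Then $(x^0,y^0)$, $(x^1,y^0)$ and $(x^0,y^1)$ each have the law of $(X_E,Y_E)$ under $\mu_z$, while $(x^1,y^1)$ has its law under $\mu_{z+\mathbf 1_E}$.

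Let $\Pi^{ab}$ be the transcript law given $Z_{\bar E}$ and the inputs $(x^a,y^b)$. A star means that the corresponding input is averaged according to its conditional law under $\mu_z$. By cut-and-paste and the triangle inequality,
$$\rho(\Pi^{00},\Pi^{11})\le\rho(\Pi^{10},\Pi^{*0})+\rho(\Pi^{*0},\Pi^{00})+\rho(\Pi^{00},\Pi^{0*})+\rho(\Pi^{0*},\Pi^{01}).$$
The first two terms have mean square at most $I_X$, and the last two at most $I_Y$. So $\mathbb E\,\rho^2(\Pi^{00},\Pi^{11})\le8(I_X+I_Y)$. Joint convexity gives (14).

**Two related paths.** Draw $\omega$ uniformly and $t$ uniformly from $\{0,\dots,m-1\}$. Obtain $\omega'$ by resampling the bits after position $t$. The pair $(\omega,\omega')$ is exchangeable, and $\omega'$ is independent of $\omega_m$.

The protocol outputs $\omega_m$ with probability at least $2/3$ on inputs drawn for $\omega$, and with probability $1/2$ on inputs drawn for $\omega'$. Hence
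$$\mathbb E\,\rho^2(\Pi_{z(\omega)},\Pi_{z(\omega')})\ge1/36.$$

Given $\omega$, a vertex in layer $k$ outside its path lies on the path of $\omega'$ with probability at most
$$\frac1m\sum_{t<k}2^{-\min\{k-t,\,d\}}\le\frac1m+2^{-d}.$$
Pass from $z(\omega)$ to $z(\omega')$ through the indicator of the union of the two paths. By (13), (14) and exchangeability,
$$\frac1{36}\le32\cdot4C\Big(\frac1m+2^{-d}\Big).$$
This proves the lemma. ∎

### C.2 Proof of Lemma 3.10

Fix the algorithm's coins and put $U_0=\{0\}$. The new information at step $t$ is the projection onto $U_t\cap U_{t-1}^\perp$. Given all the $\xi_k$ and the earlier observations, it is Gaussian on that subspace with covariance $\nu^2I$. Its mean is the projection of $\sum_{k=0}^BS_k$.

Define a reference experiment in which this mean is replaced by the projection of $\sum_{k\le t}S_k$. In the reference experiment, $U_t$ is independent of $(\xi_t,\dots,\xi_B)$ given $\xi_1,\dots,\xi_{t-1}$. The output is independent of $\xi_B$, so it is correct with probability $1/2$.

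By the chain rule, the divergence of the reference law from the true law, for the $\xi_k$ and the observations together, is at most
$$\frac1{2\nu^2}\sum_{t=1}^T\mathbb E_{\rm ref}\Big\|\mathsf P_{U_t}\sum_{k>t}S_k\Big\|^2\le\frac{T\theta}{2\nu^2}.$$
By Pinsker's inequality, the two success probabilities differ by at most $\sqrt{T\theta}/(2\nu)$. ∎
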